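\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\bs}{\boldsymbol}

\title{A short proof of the inadmissibility of the invariant estimator of entropy of several exponential distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy of an exponential lifetime is, up to a constant, the logarithm of its scale parameter. For several exponential populations with a common scale and unknown locations, Patra, Bajpai and Misra showed that a Stein-type estimator of this quantity dominates the minimum risk invariant estimator (MRIE) under a general bowl-shaped loss. We prove their theorem by one change of scale and a comparison of signs. The proof needs no conditional risks and no auxiliary lemmas, and it removes the side condition of the original statement. It also gives smooth improved estimators, and it applies to record values and censored samples. Separately, we show that the Brewster-Zidek type estimator proposed by those authors does not in general dominate the MRIE.
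\end{abstract}

\section{Introduction}\label{sec1}
Entropy describes how uncertain a lifetime is. An exponential distribution with scale $\sigma$ has Shannon entropy $1+\ln\sigma$ and R\'enyi entropy $\ln\sigma-\ln\alpha/(1-\alpha)$, so in both cases the quantity to estimate is $\ln\sigma$. The study of such problems with an unknown location goes back to Stein \cite{stein}, who improved on the best affine invariant estimator of a normal variance. Brown \cite{brown} and Brewster and Zidek \cite{bz} dealt with general losses, and Kubokawa \cite{kubokawa} unified the truncated and the smooth improvements.

For one exponential population, improved estimators of $\sigma$ are due to Arnold \cite{arnold}, Zidek \cite{zidek} and Brewster \cite{brewster}. Madi and Tsui \cite{madi} treated the common scale of several populations under bowl-shaped losses. Entropy was considered by Patra, Kayal and Kumar \cite{pkk} for one population, and by Kayal and Kumar \cite{kk} for several populations under linex loss. Patra, Bajpai and Misra \cite{pbm} allowed several populations and a general loss. Recently Kourouklis \cite{kourouklis} pointed out that results for $\sigma$ and for $\ln\sigma$ translate into each other by a change of loss, and derived both by Kubokawa's method.

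We use the model of \cite{pbm}. Let $X_{ij}$, $1\le i\le k$, $1\le j\le n$, with $n\ge2$, be independent, where $X_{ij}$ has density
\[
\sigma^{-1}e^{-(x-\theta_i)/\sigma},\qquad x>\theta_i .
\]
The parameters $\bs\theta=(\theta_1,\dots,\theta_k)\in\mathbb R^k$ and $\sigma>0$ are unknown. Put
\[
X_{i(1)}=\min_j X_{ij},\qquad X_i=nX_{i(1)},\qquad S=\sum_{i,j}(X_{ij}-X_{i(1)}),\qquad m=k(n-1),
\]
and $\bs X=(X_1,\dots,X_k)$. The variables $X_1,\dots,X_k,S$ are independent, $(X_i-n\theta_i)/\sigma$ is standard exponential, and $V=S/\sigma\sim Gamma(m,1)$. Thus for $\sigma=1$ the density of $(\bs X,S)$ is proportional to
\begin{equation}\label{density}
s^{m-1}e^{-s-\sum x_i}\,I(\bs x>n\bs\theta),\qquad s>0,
\end{equation}
where inequalities between vectors are read coordinatewise.

The risk of an estimator $T$ is $R(T)=E_{\bs\theta,\sigma}L(T-\ln\sigma)$. The loss satisfies the following conditions.
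\begin{itemize}
\item[(i)] $L$ is nonnegative, not monotone, and absolutely continuous on bounded intervals.
\item[(ii)] $L$ is nonincreasing on $(-\infty,0)$ and nondecreasing on $(0,\infty)$.
\end{itemize}
The affine invariant estimators are $\ln S+c$, with constant risk $r(c)=EL(\ln V+c)$. The MRIE is
\[
T_0=\ln S+q_0,
\]
where $q_0$ minimizes $r$. As usual, $r(q_0)$ is taken to be finite and $q_0$ to satisfy the first-order condition
\begin{equation}\label{q0}
EL'(\ln V+q_0)=0
\end{equation}
(see Remark \ref{rem2}). An expectation that is set equal to zero is understood to converge absolutely.

Our aim is a simpler proof of the main theorem of \cite{pbm}, Theorem 2.1 there. Two methods are standard for such results. The conditional method \cite{stein,bz}, used in \cite{pbm}, finds the law of $S$ given $\bs X/S$. It then shows that each conditional risk is bowl-shaped, which for a nonconvex loss rests on a monotone likelihood ratio lemma, and compares the conditional minimizers for different $\bs\theta$. Kubokawa's method \cite{kubokawa} first derives a sufficient condition for dominance from the monotonicity of a ratio of distribution functions. It then needs likelihood ratio comparisons to verify that condition for the Stein-type estimator; see conditions (B1), (A1) and (A2) in \cite[Section 2]{kourouklis}.

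From Kubokawa we take the idea of writing the risk difference as an integral of $L'$. We also use the classical device of subtracting from a monotone function its value at a sign change, as in Karlin and Rubin \cite{kr}. The simplification comes from integrating over the \emph{value of the estimate}. The events that a given value lies between the two estimators are all dilations of one simplex. After rescaling, the only monotonicity needed for the risk inequality can be read off from the integrand, for all $\bs\theta$ at once.

Section \ref{sec2} contains the whole proof, and nothing after it is needed for the main theorem. Section \ref{sec3} deals with smooth estimators and gives a counterexample to Theorem 3.3 of \cite{pbm}. Other sampling schemes are treated in Section \ref{sec4}, and Section \ref{sec5} concludes.

\section{Inadmissibility of the MRIE}\label{sec2}
Write $\bs Z=\bs X/S$, and let $T_\zeta=\ln S+\zeta(\bs Z)$ for a measurable function $\zeta$.

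\begin{theorem}\label{main}
Let $Y\sim Gamma(kn,1)$ and let $p_0$ satisfy
\begin{equation}\label{p0}
EL'(\ln Y+p_0)=0 .
\end{equation}
Put
\[
\zeta_0(\bs z)=
\begin{cases}
\min\left\{q_0,\ p_0+\ln\left(1+\sum_{i=1}^k z_i\right)\right\},& \bs z>\bs 0,\\
q_0,&\text{otherwise}.
\end{cases}
\]
Then $T_{\zeta_0}$ dominates $T_0$: we have $R(T_{\zeta_0})\le R(T_0)$ for all $(\bs\theta,\sigma)$, with strict inequality at $\bs\theta=\bs0$. If $L$ is strictly increasing on $(0,\infty)$, the inequality is strict for all $(\bs\theta,\sigma)$.
\end{theorem}

\noindent\textbf{Proof:} Dividing the data by $\sigma$, we may assume $\sigma=1$. Put $\ell(y)=L'(\ln y+p_0)$, $\rho=e^{p_0-q_0}$ and
\[
D=\Big\{(\bs x,s):\ \bs x>\bs0,\ \ s>\rho,\ \ s+\sum x_i<1\Big\}.
\]
By definition $T_{\zeta_0}\le T_0$, and $T_{\zeta_0}<\ln y+p_0<T_0$ holds exactly when $(\bs X,S)\in yD$. Hence
\begin{equation}\label{ftc}
L(T_0)-L(T_{\zeta_0})=\int_0^\infty \ell(y)\,I\big((\bs X,S)\in yD\big)\,\frac{dy}{y}.
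\end{equation}
Replacing $(\bs x,s)$ by $(y\bs x,ys)$ in \eqref{density} gives
\[
P\big((\bs X,S)\in yD\big)=\frac{y^{kn}e^{-y}}{\Gamma(kn)}\,h(y),\qquad
h(y)=C\int_D s^{m-1}e^{\,y(1-s-\sum x_i)}\,I(y\bs x>n\bs\theta)\,d\bs x\,ds,
\]
with $C>0$ free of $y$. The function $h$ is finite, and it is nondecreasing because $1-s-\sum x_i>0$ and $\bs x>\bs0$ on $D$.

By (ii), almost everywhere $\ell\le0$ to the left of $y_0=e^{-p_0}$ and $\ell\ge0$ to the right of it. Take expectations in \eqref{ftc}. Fubini's theorem applies, since the negative part of the integrand contributes at most $h(y_0)E|\ell(Y)|<\infty$. As $E\ell(Y)=0$, we get
\begin{equation}\label{key}
R(T_0)-R(T_{\zeta_0})=E\big[\ell(Y)h(Y)\big]=E\big[\ell(Y)\{h(Y)-h(y_0)\}\big]\ge0,
\end{equation}
because the last two factors never have opposite signs.

It remains to check strictness. By (i), $\ell$ is not almost everywhere zero. The substitution $v=\rho y$ turns \eqref{q0} into $E[\ell(Y)\,Y^{-k}e^{(1-\rho)Y}]=0$. If $\rho\ge1$, the weight $y^{-k}e^{(1-\rho)y}$ is strictly decreasing, and subtracting its value at $y_0$ shows that this expectation is negative. So $\rho<1$, and $D$ has positive volume. At $\bs\theta=\bs0$ the function $h$ is therefore strictly increasing, and \eqref{key} is strict. For every $\bs\theta$ we have $h(y)\to\infty$ as $y\to\infty$, so \eqref{key} is also strict whenever $L$ is strictly increasing on $(0,\infty)$. \hfill$\Box$

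\begin{remark}\label{rem1}\rm
The statement in \cite{pbm} also assumes that $p_0$ is unique and that $EL'(\ln V+p_0)<0$. Neither assumption was used.
\end{remark}

\begin{remark}\label{rem2}\rm
Equation \eqref{q0} played no part in \eqref{key}. It served only to show that $p_0<q_0$, that is, that the two estimators are not identical. Moreover, it follows from the minimality of $q_0$ as soon as $r(c_1)<\infty$ for some $c_1>q_0$. Indeed, $\int_{q_0}^{c_1}E|L'(\ln V+c)|\,dc\le r(q_0)+r(c_1)$, so the integrand is finite at some $c_2>q_0$. For $c<c_2$ the density of $\ln V+c$ is at most $e^{m(c_2-c)}$ times that of $\ln V+c_2$. Thus $EL'(\ln V+c)$ is continuous for $c<c_2$ by dominated convergence, and equals $r'(c)$ by Fubini's theorem.
\end{remark}

\begin{example}\rm
For squared error loss $L(t)=t^2$, the constants are $q_0=-\psi(m)$ and $p_0=-\psi(kn)$, where $\psi$ is the digamma function. The improvement is strict at every parameter point.
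\end{example}

\begin{example}\rm
For linex loss $L(t)=e^{at}-at-1$ with $a\ne0$ and $a>-m$, the same conclusion holds with
\[
q_0=\frac1a\ln\frac{\Gamma(m)}{\Gamma(m+a)},\qquad p_0=\frac1a\ln\frac{\Gamma(kn)}{\Gamma(kn+a)} .
\]
\end{example}

\section{Smooth and Brewster-Zidek type estimators}\label{sec3}
The estimator $T_{\zeta_0}$ is not smooth. The proof above works for any subset of $D$ of positive volume, and this provides smooth improvements.

\begin{theorem}\label{between}
Suppose that $\zeta_0\le\zeta\le q_0$, and that $\zeta<q_0$ on a set of positive Lebesgue measure. Then the conclusions of Theorem \ref{main} hold for $T_\zeta$.
\end{theorem}

\noindent\textbf{Proof:} We have $T_\zeta\le T_0$, and $T_\zeta<\ln y+p_0<T_0$ exactly when $(\bs X,S)\in yD_\zeta$, where
\[
D_\zeta=\big\{(s\bs z,s):\ \bs z\in\mathbb R^k,\ \ \rho<s<e^{p_0-\zeta(\bs z)}\big\}.
\]
This set has positive volume and lies in $D_{\zeta_0}=D$. So the proof of Theorem \ref{main} applies with $D_\zeta$ in place of $D$. \hfill$\Box$

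\begin{example}\rm
Fix $\varepsilon>0$. For $\bs z>\bs0$ put $u=q_0-p_0-\ln(1+\sum z_i)$, and let
\[
\zeta(\bs z)=q_0-u\exp\Big\{-\frac{\varepsilon}{u}-\sum_{i=1}^k\frac{\varepsilon}{z_i}\Big\}\qquad\text{if }\bs z>\bs0\text{ and }u>0,
\]
with $\zeta=q_0$ elsewhere. Then $\zeta$ is infinitely differentiable on $\mathbb R^k$, and $T_\zeta$ dominates $T_0$.
\end{example}

A different smooth estimator is proposed in \cite{pbm}. It is $T_{BZ}=\ln S+d(\bs Z)$ for $\bs Z>\bs0$ and $T_{BZ}=T_0$ otherwise, where $d(\bs z)$ minimizes $E_{\bs0,1}[L(\ln S+d)\mid\bs0<\bs Z\le\bs z]$ over $d$. Theorem 3.3 of \cite{pbm} asserts that $T_{BZ}$ dominates $T_0$. The step functions used there to approximate $d$ differ from $q_0$ only on a diagonal chain of boxes, and for $k\ge2$ these boxes do not fill the orthant. The assertion itself turns out to be false.

\begin{theorem}\label{counter}
Let $k=2$, $n\ge2$ and $L(t)=t^2$. Then $R(T_{BZ})>R(T_0)$ at $\bs\theta=\bs0$.
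\end{theorem}

\noindent\textbf{Proof:} Take $\bs\theta=\bs0$ and $\sigma=1$, so that $ET_0=0$. For $\bs z>\bs0$ put $w_{\bs z}(s)=(1-e^{-sz_1})(1-e^{-sz_2})$ and
\[
F(\bs z)=P(\bs Z\le\bs z)=Ew_{\bs z}(S),\qquad G(\bs z)=E[T_0I(\bs Z\le\bs z)]=E[T_0w_{\bs z}(S)].
\]
These functions are smooth, and $T_{BZ}=T_0-b(\bs Z)$ with $b=G/F$. Subscripts on functions of $\bs z$ will denote partial derivatives. For $Q=[1/M,M]^2$, the product rule applied to $G=bF$ gives
\[
E\big[(T_{BZ}^2-T_0^2)I(\bs Z\in Q)\big]=\int_Q(b^2F_{12}-2bG_{12})\,d\bs z
=2\int_Qb_1b_2F\,d\bs z-\int_Q(b^2F)_{12}\,d\bs z .
\]
The last integral is a signed sum of the values of $b^2F=G^2/F$ at the corners of $Q$. As $M\to\infty$, the value at $(M,M)$ tends to $(ET_0)^2=0$. The other three values tend to zero as well, since $G^2/F\le E[T_0^2I(\bs Z\le\bs z)]$ by the Cauchy--Schwarz inequality.

Differentiating $b=G/F$ gives
\[
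b_i(\bs z)=\operatorname{Cov}\Big(\ln S,\ \frac{S}{e^{Sz_i}-1}\ \Big|\ \bs Z\le\bs z\Big)<0,\qquad i=1,2,
\]
because the first variable is strictly increasing in $S$ and the second is strictly decreasing. Letting $M\to\infty$, we obtain by monotone convergence
\[
R(T_{BZ})-R(T_0)=2\int_{(0,\infty)^2}b_1b_2F\,d\bs z>0. \tag*{$\Box$}
\]

\section{Other sampling schemes}\label{sec4}
Theorems \ref{main} and \ref{between} use the model only through \eqref{density}. Their proofs are valid for any $m>0$ and any vector of lower endpoints in place of $n\bs\theta$, once $kn$ is replaced by $m+k$. In particular, the sample sizes may be unequal. Since normalized exponential spacings are independent exponential variables, the theorems also cover the following schemes from \cite{pbm}. In each, $W_{i1}<\dots<W_{i\nu}$ are the $\nu\ge2$ observations from population $i$, and $m=k(\nu-1)$.
\begin{itemize}
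\item[(i)] \emph{Upper record values.} Take $X_i=W_{i1}$ and $S=\sum_i(W_{i\nu}-W_{i1})$.
\item[(ii)] \emph{Progressive Type-II censoring.} Suppose that $N$ units from each population are tested and $R_j$ survivors are removed at the $j$th failure. Take $X_i=NW_{i1}$ and $S=\sum_{i,j}(R_j+1)(W_{ij}-W_{i1})$.
\item[(iii)] \emph{Type-II censoring.} This is (ii) with $R_1=\dots=R_{\nu-1}=0$ and $R_\nu=N-\nu$.
\end{itemize}

\section{Conclusions}\label{sec5}
The gain in risk of the Stein-type estimator over the MRIE equals $E[L'(\ln Y+p_0)h(Y)]$ for an explicit nondecreasing function $h$, and the equation defining $p_0$ makes this nonnegative. This proves the inadmissibility theorem of \cite{pbm} for the full class of bowl-shaped losses, without its side condition. The same identity covers every scale invariant estimator lying between the two, including smooth ones. The Brewster-Zidek type estimator of \cite{pbm}, in contrast, can have larger risk than the MRIE.

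\end{document}
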